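# The Dispersion Bias from One Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the dispersion bias theorem of Goldberg, Papanicolaou and Shkolnik, and deduce their correction of the bias. The setting is theirs: one factor, a fixed number $n\ge2$ of observations, and a growing number of securities whose betas have positive limiting mean and dispersion. Specific returns have finite variance and are uncorrelated in time, and their histories are pairwise independent and identically distributed across securities. Applying the sample covariance matrix twice to its leading eigenvector shows that this eigenvector is asymptotically the normalized vector of regression betas. The theorem is then read off that vector. The proof uses no singular value decomposition and no perturbation theorem. The only result it quotes is Etemadi's strong law of large numbers.

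## 1. Introduction

A covariance matrix for thousands of securities is often estimated from a few months of returns. Goldberg, Papanicolaou & Shkolnik (2022), henceforth GPS, proved that in a one-factor model the entries of the leading sample eigenvector are then too spread out. They also showed that the sample eigenvalues reveal the size of the excess, and that shrinking it away removes the error that matters for a large minimum variance portfolio.

The bias is easy to understand when the market return is observed. Regressing each security on the market gives the true betas plus noise. In high dimension, the noise is nearly orthogonal both to the betas and to the constant vector, so it lengthens the estimate without changing its mean. What needs proof is that principal component analysis (PCA), which never sees the market return, finds the same direction as the regression.

One identity shows this. Let $\mathbf A$ be the scaled $p\times n$ data matrix, let $\delta^2$ be the specific variance, and suppose $\mathbf A\mathbf A^\top h=\lambda h$. Then

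$$
\lambda(\lambda-\delta^2)\,h=\mathbf A\,(\mathbf A^\top\mathbf A-\delta^2\mathbf I)\,\mathbf A^\top h. \tag{1}
$$

By the law of large numbers, the $n\times n$ matrix in parentheses tends to a matrix of rank one, whose range is spanned by the vector $\mathrm X$ of market returns. So the right side is asymptotically a multiple of $\mathbf A\mathrm X$, which is proportional to the vector of regression betas. For the leading eigenvector, the scalar on the left has a positive limit, so $h$ lies asymptotically on the same line.

### 1.1. Our contributions

We prove Theorem 3.1 of GPS, which identifies the bias, and deduce their Theorem 4.1, which corrects it. We keep their theorem numbers and refer throughout to their version of March 8, 2020. The theorems are theirs, and our contribution is the proof, which simplifies two steps.

First, identity (1) locates $h$ directly. There is no second eigenvector problem to solve, and both inner products in Theorem 3.1 come from one explicit vector. The eigenvalues enter only through the continuity of the norm and the trace.

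Second, the weighted strong law needed for the betas follows in a few lines from the unweighted one and the Cauchy–Schwarz inequality. As in GPS, second moments suffice, the betas may be unbounded, and convergence is almost sure.

Two phrases in GPS need interpretation. We apply their independence assumption to the histories of the securities, as their own proof does. Imposed only date by date, it does not imply the theorem (Remark 2.4). We also replace the description of the limit as "nondegenerate" by an explicit formula (Remark 3.2).

### 1.2. Related literature

Working with the $n\times n$ Gram matrix of the data goes back at least to Connor & Korajczyk (1986). Its limit is the starting point of each proof discussed here, including ours. The limiting angle between sample and population eigenvectors at fixed sample size was studied by Jung, Sen & Marron (2012) and Shen, Shen, Zhu & Marron (2016). The proofs closest to ours differ in how they pass from the Gram limit to $h$.

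GPS express $h$ through a right singular vector. They prove that a quadratic form converges uniformly on the sphere, deduce that its maximizer converges, and substitute the result back. For the weighted strong law they invoke Chandra & Goswami (1992). Shkolnik (2022) simplifies the spectral part by applying Weyl's inequality and the Davis–Kahan theorem, in a model where some of the laws of large numbers are hypotheses. The approximation of $h$ by regression betas is implicit in both papers. Identity (1) replaces their routes to it.

The shortest earlier argument we know for the angle is that of Gurdogan & Shkolnik (2026, Theorem 2.2). It is written for several factors but works for one, and it needs no convergence of eigenvectors. It combines right singular vectors, a projection off the factor subspace, a decomposition of the error into three terms, and Weyl's inequality. The limits of the noise are assumed there. Its conclusion concerns squared alignments, so the sign and the relation to the constant vector require further steps. Our argument needs neither the singular vectors nor the projection, and it gives the angle, the sign and that relation together.

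Other work extends the theory. Goldberg & Kercheval (2023) develop its James–Stein interpretation, and Gurdogan & Shkolnik (2024) correct the optimization bias for several factors. Bernstein et al. (2026) decompose the multi-factor error under fourth moment conditions. We treat only one factor.

Our devices are elementary and have precedents. Substituting a factor model into the eigenvalue equation is standard in econometrics; see, for example, Bai (2003). Proving a strong law along the squares and then filling the gaps is Rajchman's method (Chung 2001, Theorem 5.1.2). The excess dispersion of regression betas underlies the adjustments of Vasicek (1973) and Blume (1975).

## 2. Problem formulation

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and length, and $\|\cdot\|$ for the operator norm. Limits are taken as $p\uparrow\infty$ and are marked by the subscript $\infty$. Let $\mathrm e=(1,\dots,1)^\top\in\mathbb R^p$ and $z=\mathrm e/\sqrt p$. The mean and dispersion of $\eta\in\mathbb R^p$ are defined by

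$$
\mu_p(\eta)=\frac1p\sum_{i=1}^p\eta_i,\qquad 
\mathrm d_p^2(\eta)=\frac1p\sum_{i=1}^p\Big(\frac{\eta_i}{\mu_p(\eta)}-1\Big)^2 .
$$

When $\mu_p(\eta)>0$, expanding the square gives

$$
\frac{|\eta|^2}{p}=\mu_p^2(\eta)\big(1+\mathrm d_p^2(\eta)\big),\qquad 
\frac{\langle\eta,z\rangle}{|\eta|}=\frac1{\sqrt{1+\mathrm d_p^2(\eta)}}. \tag{2}
$$

### 2.1. The optimization bias

The covariance matrix $\mathbf\Sigma=\sigma^2\beta\beta^\top+\delta^2\mathbf I$ has leading eigenvector $b=\beta/|\beta|$. The *optimization bias* of a unit vector $y\neq\pm z$, viewed as an estimate of $b$, is

$$
\mathscr E_p(y)=\frac{\langle b,z\rangle-\langle b,y\rangle\langle y,z\rangle}{1-\langle y,z\rangle^2}. \tag{3}
$$

GPS show that, under mild conditions, $\mathscr E_p^2(y)$ governs the true variance of a large minimum variance portfolio built from $y$. This motivates the definition but is not used below.

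### 2.2. Model and assumptions

The returns of $p$ securities on $n$ dates form the matrix

$$
\mathbf Y=\beta\,\mathrm X^\top+\mathbf Z. \tag{4}
$$

Here $\mathrm X=(\mathrm X_1,\dots,\mathrm X_n)^\top$ holds the market returns, and $\beta$ holds the first $p$ terms of a deterministic sequence $\{\beta_i\}$. The matrix $\mathbf Z$ holds the first $p$ rows of an array $\{\mathrm Z^i_j:i\in\mathbb N,\ 1\le j\le n\}$ of specific returns. Only $\mathbf Y$ is observed.

**Assumption 2.1.** *For all $i$ and $j$, the variables $\mathrm X_j$ and $\mathrm Z_j^i$ are centered and uncorrelated, with variances $\sigma^2,\delta^2\in(0,\infty)$ respectively. Each $\mathrm X_j$ is almost surely nonzero.*

**Assumption 2.2.** *The limits $\mu_\infty(\beta)$ and $\mathrm d_\infty(\beta)$ exist and lie in $(0,\infty)$.*

**Assumption 2.3.** *The histories $(\mathrm Z_1^i,\dots,\mathrm Z_n^i)$, $i\in\mathbb N$, are pairwise independent and identically distributed, and $\mathrm{Cov}(\mathrm Z^i_j,\mathrm Z^i_k)=0$ for $j\ne k$.*

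**Remark 2.4.** GPS state the independence and identical distribution for the specific returns without a date index. The proof of their Lemma A.2 applies Etemadi's law to the products $\mathrm Z^i_j\mathrm Z^i_k$, so it uses the condition jointly across dates, as written above. Appendix B shows that the theorem is false if the condition holds only on each date separately. It also shows that the histories need not share a joint law, provided they are pairwise independent and the returns on each date are identically distributed.

By (2) and Assumption 2.2, we may define

$$
c=\langle b,z\rangle_\infty=\frac1{\sqrt{1+\mathrm d_\infty^2(\beta)}},\qquad
\kappa=\lim_{p\uparrow\infty}\frac{|\beta||\mathrm X|}{\sqrt p}=\frac{\mu_\infty(\beta)\,|\mathrm X|}{c}. \tag{5}
$$

Then $0<c<1$, and $\kappa>0$ almost surely.

## 3. Dispersion bias

Let $\mathrm s_p^2$ be the largest eigenvalue of $\mathbf S=\mathbf Y\mathbf Y^\top/n$. The PCA estimate of $b$ is any unit vector $h$ with $\mathbf Sh=\mathrm s_p^2h$ and $\langle h,z\rangle\ge0$. Set

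$$
\ell_p^2=\frac{\mathrm{Tr}(\mathbf S)-\mathrm s_p^2}{n-1},\qquad 
\psi_p=\sqrt{1-\ell_p^2/\mathrm s_p^2},\qquad 
g=\frac{\mathbf Y\mathrm X}{|\mathbf Y\mathrm X|}. \tag{6}
$$

The vector $g$ is the normalization of the least squares betas $\mathbf Y\mathrm X/|\mathrm X|^2$. The Gram limit (12) below is invertible, so almost surely $\mathbf Y$ has rank $n$ for large $p$. For such $p$, the quantities in (6) are well defined, and $\ell_p^2$ is the average of the other nonzero eigenvalues of $\mathbf S$.

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold, with $n\ge2$ fixed. Almost surely, $|h-g|\to0$, the limits below exist, and*

$$
\langle h,z\rangle_\infty=\langle h,b\rangle_\infty\langle b,z\rangle_\infty,\qquad
\langle h,b\rangle_\infty=\psi_\infty=\frac{\kappa}{\sqrt{\kappa^2+\delta^2}}\in(0,1). \tag{7}
$$

The proof is in Appendix A.1.

**Remark 3.2.** GPS call $\psi_\infty$ nondegenerate. By (7), it almost surely avoids $0$ and $1$, and it is a nonconstant random variable exactly when $|\mathrm X|$ is. No more can be said, since the assumptions allow $\mathrm X_j=\pm\sigma$. The value in (7) agrees with the eigenvalue limits in their Lemma A.2; their display (44) omits a square root and a factor $1/n$.

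**Corollary 3.3.** *Under the hypotheses of Theorem 3.1, almost surely,*

$$
\mathrm d_\infty^2(h)=\mathrm d_\infty^2(\beta)+\frac{1-\psi_\infty^2}{\langle h,z\rangle_\infty^2}
\qquad\text{and}\qquad
\mathscr E_\infty(h)=\frac{c\,(1-\psi_\infty^2)}{1-c^2\psi_\infty^2}>0 .
$$

*Proof.* By (2) and (7), $\mathrm d_\infty^2(h)=(c\psi_\infty)^{-2}-1$ and $\mathrm d^2_\infty(\beta)=c^{-2}-1$. Subtracting gives the first formula. Substituting (7) into (3) gives the second. ∎

## 4. Bias correction

The GPS correction moves $h$ toward $z$. It is the estimator $h_\tau$ obtained by taking $t=\tau_p$, where

$$
h_t=\frac{h+tz}{|h+tz|},\qquad 
\tau_p=\frac{(1-\psi_p^2)\,\langle h,z\rangle}{\psi_p^2-\langle h,z\rangle^2}. \tag{8}
$$

**Theorem 4.1.** *Let Assumptions 2.1–2.3 hold, with $n\ge2$ fixed. The parameter $\tau_p$ depends on the data $\mathbf Y$ alone. Almost surely, $h_\tau$ is well defined for large $p$ and $\mathscr E_p(h_\tau)\to0$.*

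Appendix A.2 derives this from (7) by substitution.

## A. Proofs

We quote one result.

**Theorem** (Etemadi 1981, Theorem 1). *If $U_1,U_2,\dots$ are pairwise independent, identically distributed and integrable, then $\frac1p\sum_{i=1}^pU_i\to\mathrm E(U_1)$ almost surely.*

### A.1. Proof of Theorem 3.1

**Lemma A.1.** *Under Assumptions 2.1–2.3, almost surely,*

$$
\mathbf Z^\top\mathbf Z/p\to\delta^2\mathbf I,\qquad \mathbf Z^\top\mathrm e/p\to0,\qquad \mathbf Z^\top\beta/p\to0. \tag{9}
$$

*Proof.* The first two limits are Etemadi's theorem for $\mathrm Z^i_j\mathrm Z^i_k$ and for $\mathrm Z^i_j$. For the third, fix $j$ and put

$$
T_p=\sum_{i\le p}\beta_i\mathrm Z^i_j,\qquad Q_p=\sum_{i\le p}(\mathrm Z_j^i)^2,\qquad C=\sup_p\frac1p\sum_{i\le p}\beta_i^2<\infty .
$$

The terms of $T_p$ are centered and uncorrelated, so $\mathrm E(T_p^2)\le C\delta^2p$. Hence $\sum_k(T_{k^2}/k^2)^2$ has finite expectation, and $T_{k^2}/k^2\to0$ almost surely. Let $q$ be the largest square not exceeding $p$. Since $q/p\to1$ and $Q_p/p\to\delta^2$, the Cauchy–Schwarz inequality gives

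$$
\Big(\frac{T_p-T_q}{p}\Big)^2\le C\,\frac{Q_p-Q_q}{p}\to0 .
$$

Therefore $T_p/p\to0$ almost surely. ∎

*Proof of Theorem 3.1.* Fix an outcome for which (9) holds and $\mathrm X\ne0$. Put $\mathbf A=\mathbf Y/\sqrt p$ and $x=\mathrm X/|\mathrm X|$. Let $\lambda=n\mathrm s_p^2/p$, so that

$$
\mathbf A\mathbf A^\top h=\lambda h,\qquad \lambda=\|\mathbf A\|^2=\|\mathbf A^\top\mathbf A\|. \tag{10}
$$

Substituting (4) and using (5) and (9), we get

$$
\mathbf A^\top b\to\kappa x,\qquad \mathbf A^\top z\to c\kappa x, \tag{11}
$$

$$
\mathbf A^\top\mathbf A=\frac{|\beta|^2\mathrm X\mathrm X^\top+\mathrm X\beta^\top\mathbf Z+\mathbf Z^\top\beta\mathrm X^\top+\mathbf Z^\top\mathbf Z}{p}\to\kappa^2xx^\top+\delta^2\mathbf I. \tag{12}
$$

Taking the norm and the trace in (12) gives $\lambda\to\kappa^2+\delta^2$ and $\mathrm{Tr}(\mathbf A^\top\mathbf A)\to\kappa^2+n\delta^2$. Hence $n\ell_p^2/p\to\delta^2$ and

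$$
\psi_p\to\psi_\infty=\frac{\kappa}{\sqrt{\kappa^2+\delta^2}}\in(0,1).
$$

Next, $g=\mathbf Ax/|\mathbf Ax|$, and $|\mathbf Ax|^2\to\kappa^2+\delta^2$ by (12). So (11) gives

$$
\langle g,b\rangle\to\psi_\infty,\qquad \langle g,z\rangle\to c\,\psi_\infty>0. \tag{13}
$$

It remains to show that $|h-g|\to0$. By (10) and (12),

$$
\lambda(\lambda-\delta^2)\,h=\mathbf A(\mathbf A^\top\mathbf A-\delta^2\mathbf I)\mathbf A^\top h=\kappa^2\langle\mathbf Ax,h\rangle\,\mathbf Ax+o(1).
$$

Here $o(1)$ denotes a vector whose length tends to zero; the error is of this form because $\|\mathbf A\|$ is bounded. The scalar on the left tends to $(\kappa^2+\delta^2)\kappa^2>0$, so $h=a_pg+o(1)$ for some real numbers $a_p$. Since $h$ and $g$ are unit vectors, $|a_p|\to1$. Since $\langle h,z\rangle\ge0$, the second limit in (13) excludes $-1$ as a limit point of $a_p$. Thus $|h-g|\to0$, and (13) yields (7). ∎

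### A.2. Proof of Theorem 4.1

Both $h$ and $\psi_p$ are computed from $\mathbf Y$, and hence so is $\tau_p$. Work on the event where (7) holds. The denominator of $\tau_p$ tends to $\psi_\infty^2(1-c^2)>0$, and $\langle h,z\rangle\to c\psi_\infty\in(0,1)$. So for large $p$ we have $h\ne\pm z$, and $h_\tau$ and $\mathscr E_p(h_\tau)$ are well defined. Moreover,

$$
\tau_p\to\tau_\infty=\frac{c\,(1-\psi_\infty^2)}{\psi_\infty(1-c^2)}.
$$

Put $y=h_t$ in (3), and multiply the numerator and denominator by $|h+tz|^2=1+2t\langle h,z\rangle+t^2$. This gives

$$
\mathscr E_p(h_t)=\frac{\langle b,z\rangle-\langle h,b\rangle\langle h,z\rangle-t\big(\langle h,b\rangle-\langle b,z\rangle\langle h,z\rangle\big)}{1-\langle h,z\rangle^2}.
$$

At $t=\tau_p$, the denominator tends to $1-c^2\psi_\infty^2>0$. The numerator tends to $c(1-\psi_\infty^2)-\tau_\infty\psi_\infty(1-c^2)=0$. ∎

## B. Auxiliary calculations

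This appendix justifies Remark 2.4. The proofs above do not depend on it.

**Independence on each date is not enough.** Take $n=2$. Let $\mathrm X_1,\mathrm Z_1^1,\mathrm Z_1^2,\dots$ be independent centered Gaussians with the variances of Assumption 2.1. For an independent fair sign $\varepsilon$, put $\mathrm X_2=\varepsilon\mathrm X_1$ and $\mathrm Z_2^i=\varepsilon\mathrm Z_1^i$. On each date the specific returns are independent and identically distributed, and $\mathrm{Cov}(\mathrm Z_1^i,\mathrm Z_2^i)=0$. But $\mathbf Y$ has rank one, so $\ell_p^2=0$ and $\psi_p=1$ for every $p$, contrary to (7).

**The histories need not share a joint law.** Weaken Assumption 2.3 by requiring identical distribution only of $\{\mathrm Z_j^i\}_{i\in\mathbb N}$ for each fixed $j$. Keep the pairwise independence of the histories and the zero covariances. The only step affected is the limit $\frac1p\sum_{i\le p}\mathrm Z^i_j\mathrm Z^i_k\to0$ for $j\ne k$ in Lemma A.1.

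For $K\in\mathbb N$, let $\phi(t)=t\,\mathbf 1_{\{|t|\le K\}}$, and set

$$
U_i=\phi(\mathrm Z^i_j)\,\phi(\mathrm Z^i_k),\qquad 
\epsilon_K^2=\max_l\mathrm E\big((\mathrm Z^1_l-\phi(\mathrm Z^1_l))^2\big).
$$

The $U_i$ are uniformly bounded and pairwise independent. The argument along squares in Lemma A.1 therefore gives $\frac1p\sum_{i\le p}(U_i-\mathrm E\,U_i)\to0$ almost surely, the gaps between squares now being controlled by boundedness. Next write

$$
\mathrm Z^i_j\mathrm Z^i_k-U_i=\big(\mathrm Z^i_j-\phi(\mathrm Z^i_j)\big)\mathrm Z^i_k+\phi(\mathrm Z^i_j)\big(\mathrm Z^i_k-\phi(\mathrm Z^i_k)\big).
$$

Taking expectations and applying Cauchy–Schwarz gives $|\mathrm E\,U_i|\le2\delta\epsilon_K$. Averaging over $i\le p$ instead, Cauchy–Schwarz and Etemadi's theorem on each date give

$$
\limsup_{p\uparrow\infty}\frac1p\sum_{i\le p}|\mathrm Z^i_j\mathrm Z^i_k-U_i|\le2\delta\epsilon_K\quad\text{almost surely.}
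$$

Hence $\limsup_p|\frac1p\sum_{i\le p}\mathrm Z^i_j\mathrm Z^i_k|\le4\delta\epsilon_K$ almost surely, and $\epsilon_K\to0$ as $K\uparrow\infty$. Both theorems therefore hold under the weaker assumption.
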